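# When Does Compressed Consensus Find the Best Sparse Conditional Mean Embedding? A Characterization by Colliding Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that learn a conditional mean embedding (CME) over a network can often exchange only sparse models. We study the average-preserving consensus update proposed for this task, when every agent transmits the exact best fit to its current state from a common model class. The class may be nonconvex and infinite-dimensional. For fixed, irreducible, doubly stochastic weights, we prove a dichotomy.

Suppose no scheduler can keep two random walks on the network apart forever, as is true of every undirected network. Then the transmitted models approach, on time average, the loss of the globally best model for the pooled data, up to a dimension-free term that vanishes with the step size. This holds for bounded classes and for all nearest-point compressors. The models converge to the global optimum if it has a quadratic growth margin and the constant step size is small enough. On every other network, and for every step size, there is a finite codebook containing the exact average and a periodic run that never transmits it.

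We also give a self-tuning variant for undirected networks, bounded classes and weakly dependent data streams. Under a locally uniform margin, its cumulative excess loss relative to a fusion center is almost surely finite.

## 1 Introduction

A conditional mean embedding represents a transition kernel as a linear operator between reproducing kernel Hilbert spaces (RKHS). It can be estimated from two covariance operators (Song et al. 2009; Grünewälder et al. 2012), and it gives access to the transfer operators of a dynamical system (Klus, Schuster, and Muandet 2020). The size of the estimate grows with the sample, so agents with limited links must compress what they share.

Hou et al. (2023) proposed that agents exchange sparse expansions of their covariance operators and keep the compression residual locally. They proved that the network average is preserved and that the iterates are bounded. They left open whether the dynamics has fixed points or periodic orbits in the long run, how accurate it is, and how to handle streaming data. Behind these questions lies a more basic one: *can agents that exchange only sparse models find the sparse model that a fusion center would choose?*

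We keep their update and change the compressor. In their algorithm, each agent prunes its own dictionary and then freezes it. Here, each agent selects in every round the best fit from a class known to all. Selecting a dictionary is a nonconvex problem, and the resulting compressor is biased and discontinuous.

Other decentralized kernel methods use a shared random feature space (Richards, Rebeschini, and Rosasco 2020; Chang et al. 2026), or prune to a tolerance and reach a neighborhood of a penalized solution (Koppel et al. 2018). Hou et al. (2024) treat compressed online CME learning for one agent. These analyses do not compare the output with the best model of a prescribed size.

The update comes from quantized averaging (Carli et al. 2007; Frasca et al. 2009). Its long-run behavior is understood for uniform scalar quantizers, in continuous time (Ceragioli, De Persis, and Frasca 2011) and, for suitable weights, in discrete time (El Chamie, Liu, and Başar 2016). Koloskova, Stich, and Jaggi (2019) note that its states fail to converge to the average. Their replacement does converge, but needs a uniformly contractive compressor. That assumption excludes bounded codebooks and expansions of fixed length in infinite dimensions. We show that the *messages* of the original update can converge to the global optimum even when its states never agree.

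Our main contribution is a characterization of the networks on which this happens. The criterion is the finiteness of the adversarial meeting time of Coppersmith, Tetali, and Winkler (1993). When that time is finite, Theorem 1 gives dimension-free comparisons with the global optimum, and exact convergence under a margin and a small step size. When it is infinite, Theorem 2 gives a periodic counterexample for every step size. Corollary 1 applies Theorem 1 to CMEs, and Theorem 3 treats data streams on undirected networks. We know of no earlier global optimality guarantee for this update with a general model class.

## 2 Preliminaries: CME and Model Classes

Let $\mathbb X,\mathbb Y$ be compact sets with continuous kernels and feature maps $\phi,\psi$. Set
$$\varphi(x,y)=\big(\phi(x)\otimes\phi(x),\ \psi(y)\otimes\phi(x)\big)\in\mathcal H,$$
where $\mathcal H$ is the Hilbert space of pairs of Hilbert–Schmidt operators. Norms of operators on an RKHS are Hilbert–Schmidt norms.

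There are $m\ge2$ agents with equally many samples. Agent $i$ starts from the mean $C^i(0)$ of $\varphi$ over its samples. The average $\bar C=(\bar C_{XX},\bar C_{YX})$ determines the pooled CME estimate
$$U_\varepsilon=\bar C_{YX}(\bar C_{XX}+\varepsilon I)^{-1},\qquad\varepsilon>0.$$
Theorems 1 and 3 hold in any real Hilbert space $\mathcal H$.

**Model classes.** A *model class* is a nonempty set $\mathcal S\subseteq\mathcal H$ with a cost $h:\mathcal S\to\mathbb R$ such that
$$J(C,s)=h(s)-2\langle C,s\rangle \tag{1}$$
has a minimizer over $\mathcal S$ for every $C\in\mathcal H$. Let $s^\star$ minimize $J(\bar C,\cdot)$, and define the *excess loss*
$$E(s)=J(\bar C,s)-J(\bar C,s^\star).$$

The choice $h(s)=\|s\|^2$ is *nearest-point compression*. In that case $E(s)=\|s-\bar C\|^2-\sigma^2$, where $\sigma=\operatorname{dist}(\bar C,\mathcal S)$. It covers finite codebooks, low-rank truncation, and the first two classes below.

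**(M1) Dictionaries.** Fix a public finite set of candidate pairs and a family of admissible subsets, for example those with at most $k$ points that pass a coherence test. Each subset defines the subspace of pairs
$$\Big(\sum_l\beta_l\,\phi(x_l)\otimes\phi(x_l),\ \sum_l\alpha_l\,\psi(y_l)\otimes\phi(x_l)\Big).$$
The class is the union of these subspaces. This is the message format of Hou et al. (2023).

**(M2) Free centers.** The class is the compact set of convex combinations of $k$ features $\varphi(x_l,y_l)$ at arbitrary points.

**(M3) CME models.** Let $\mathcal U$ be any compact set of operators of norm at most $\Lambda$, such as bounded $k$-term expansions. Encode $U\in\mathcal U$ as $s(U)=(-U^*U/2,\ U)$, with cost $\varepsilon\|U\|^2$. Up to a constant, $J(\bar C,s(U))$ is the pooled mean of $\|\psi(y)-U\phi(x)\|^2$ plus $\varepsilon\|U\|^2$. Thus $s^\star$ is the regularized empirical risk minimizer over $\mathcal U$, and only $U$ needs to be transmitted. We will use
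$$\|s(U)-s(U')\|^2\le(1+\Lambda^2)\|U-U'\|^2. \tag{2}$$

**Margins.** We say that $\bar C$ has *margin* $c>0$ if
$$E(s)\ge c\|s-s^\star\|^2\qquad\text{for all }s\in\mathcal S.$$
A point is *regular* if all points in some neighborhood of it have a common positive margin. The following cases show that this is a nondegeneracy condition.

**Proposition 1.** *The point $\bar C$ is regular in each of the following cases.*

*(a) $\mathcal S$ is finite and $s^\star$ is unique.*

*(b) In (M1), one maximal subspace is strictly closer to $\bar C$ than the others. This holds outside a finite union of quadrics.*

*(c) In (M3), $\mathcal U$ is a finite union of compact convex sets, exactly one of which contains a minimizer.*

*(d) An operator is compressed to its best rank-$r$ approximation, and its singular values satisfy $\sigma_{r+1}<\sigma_r$. A margin at that operator is $1-\sigma_{r+1}/\sigma_r$.*

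*(e) $\mathcal S$ is compact, $h$ is continuous and $s^\star$ is unique. Near $s^\star$, the set $\mathcal S$ is a finite-dimensional $C^2$ submanifold on which $h$ is $C^2$, and $J(\bar C,\cdot)$ has a positive definite Hessian at $s^\star$.*

All proofs are in the appendices.

## 3 Compressed Decentralized Learning with Best-Fit Messages

Let $W$ be an irreducible doubly stochastic matrix, with $w_{ij}>0$ when agent $i$ hears agent $j$. Write $L=I-W$ and $\Pi=I-\mathbf 1\mathbf 1^\top/m$. These matrices act on stacked vectors $C=(C^1,\dots,C^m)$ in the usual way. Norms of $m\times m$ matrices are spectral norms.

**Algorithm 1** (agent $i$, step size $\eta\in(0,1]$). For $t=0,1,\dots$:

1. Choose $Q^i(t)\in\arg\min_{s\in\mathcal S}J(C^i(t),s)$ and transmit it.
2. Update
$$C^i(t+1)=C^i(t)+\eta\sum_jw_{ij}\big(Q^j(t)-Q^i(t)\big). \tag{3}$$

Equation (3) is update (28) of Hou et al. (2023) with weight matrix $I-\eta L$. It preserves $\bar C$. A *run* is a trajectory with any choice among tied minimizers, and an agent's estimate is its message $Q^i(t)$.

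**Colliding networks.** Place two tokens at agents $i$ and $j$. At each step, a scheduler who sees both tokens selects one. A selected token at $j$ moves to $l$ with probability $w_{lj}$. Let $M_{ij}$ be the supremum over schedulers of the expected number of steps until the tokens meet, with $M_{ii}=0$. We call $W$ *colliding* if
$$\tau:=\max_{i,j}M_{ij}<\infty.$$

This property depends only on the graph. A *trap* is a nonempty set of unordered pairs of distinct agents in which every pair has a token all of whose possible moves stay in the set.

**Proposition 2.** *$W$ is colliding if and only if there is no trap, and this can be decided in polynomial time. It is colliding if its two-way links connect all agents. It is not colliding if it has no two-way link between distinct agents.*

In particular, every network allowed by Hou et al. (2023) is colliding, whether or not its weights are symmetric.

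## 4 Theoretical Analysis

Let $D^2=\frac1m\sum_i\|C^i(0)-\bar C\|^2$. For a colliding network, set
$$a=\tau/\eta,\qquad\theta=4\eta\tau. \tag{4}$$
If $W$ is symmetric, let $\lambda_2$ be the smallest positive eigenvalue of $L$ and use instead
$$a=1/(\eta\lambda_2),\qquad\theta=\eta\|L\|. \tag{5}$$
We write $\operatorname{avg}_T$ for the average over all agents and all rounds $0\le t<T$.

**Theorem 1.** *Suppose $W$ is colliding. For every model class and all initial states, every run of Algorithm 1 satisfies the following assertions.*

*(a) If $\mathcal S$ has finite diameter $R$, then*
$$\operatorname{avg}_T E(Q^i(t))\le\frac{aD^2}{T}+\frac{\theta R^2}{2}.$$

*(b) For nearest-point compression with $\theta<1$,*
$$\operatorname{avg}_T\|Q^i(t)-\bar C\|^2\le\frac1{1-\theta}\Big(\min_{s\in\mathcal S}\|s-\bar C\|^2+\frac{aD^2}{T}\Big).$$

*(c) If $\bar C$ has margin $c>\theta$, then $Q^i(t)\to s^\star$ for every $i$, and*
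$$\frac1m\sum_{t=0}^\infty\sum_{i=1}^m\|Q^i(t)-s^\star\|^2\le\frac{aD^2}{c-\theta}.$$

*(d) In (b), suppose also that $W$ is symmetric. Suppose every convex combination of the initial states is the mean of a random element of $\mathcal S$ with variance at most $v>0$. Set $T_0=\lceil a\log(e+D/\sqrt v)\rceil$. Then (b) holds over the rounds $T_0\le t<T_0+T$, with $aD^2$ replaced by $4vT_0$.*

The benchmark in each part is the global optimum for the pooled data. No bound involves the dimension, the sample size or the number of candidate dictionaries. For symmetric weights $\theta\le2\eta$, so neither the long-run bound in (b) nor the step size required in (c) depends on the size of the network. Part (d) shows that mean squared error $O(v)$ is reached on the time scale of uncompressed consensus, for fixed $\theta<1$. For (M2), independent sampling gives $v\le\sup\|\varphi\|^2/k$.

The next result shows that the condition on the network is necessary.

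**Theorem 2.** *Suppose $W$ is not colliding. For every $\eta\in(0,1]$, there are a Euclidean space, a finite codebook $\mathcal S$, and a periodic run with nearest-point compression, such that $\bar C\in\mathcal S$ and*
$$\|Q^i(t)-\bar C\|\ge\tfrac12\operatorname{diam}(\mathcal S)>0\qquad\text{for all }i,t.$$
*The run is generated by one fixed nearest-point map. If every agent hears at least two others, it involves no ties, and all sufficiently close initial states generate the same messages.*

Here $\sigma=0$ and the margin is $1$. Thus no step size gives the conclusions of Theorem 1 for all codebooks, however quickly the network mixes. The dimension of the example depends on $W$ and $\eta$. It is a CME instance with a one-point input space and a linear output kernel. Sidorenko and Thunberg (2026) found rotating orbits on directed networks for a different update, in which the states lie on a sphere.

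**Corollary 1.** *Suppose $W$ is colliding.*

*(a) Under Proposition 1(b), for every sufficiently small $\eta$, all messages lie in the optimal dictionary's subspace after finitely many rounds. They then converge geometrically to $s^\star$.*

*(b) In (M3), let $U^i(t)$ be the transmitted operators, and set $\|V\|_\varepsilon=\|V(\bar C_{XX}+\varepsilon I)^{1/2}\|$. If $\theta'=\theta(1+\Lambda^2)/\varepsilon<1$, then*
$$\operatorname{avg}_T\|U^i(t)-U_\varepsilon\|_\varepsilon^2\le\frac1{1-\theta'}\Big(\min_{U\in\mathcal U}\|U-U_\varepsilon\|_\varepsilon^2+\frac{aD^2}{T}\Big).$$
*If $\bar C$ has margin $c>\theta$, every $U^i(t)$ converges to the pooled risk minimizer over $\mathcal U$.*

Two examples show the extent to which Theorem 1 is sharp. Both have two agents and $w_{ij}=1/2$, so that $\theta=\eta$ and $a=1/\eta$.

**Example 1** (the constants in (b) and (c)). Let $\eta<1$, $\mathcal S=\{0,(1,b),(-1,b)\}$, and start the agents at $(\pm\eta/2,z)$. Put $e=1+b^2-2bz$. If $0<e<\eta$, then $s^\star=0$, but the agents transmit $(\pm1,b)$ and swap states forever.

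The margin is $e/(1+b^2)$, which can be any number in $(0,\eta)$. Hence the threshold in (c) cannot be lowered. Taking $b=z$ and $z^2\downarrow1-\eta$ gives error ratio $1/z^2\to1/(1-\theta)$. Hence the leading constant in (b) cannot be lowered either.

**Example 2** (the number of rounds). For $\delta\le R^2$, part (a) with $\eta=\delta/R^2$ produces a message of excess at most $\delta$ in $O(1+D^2R^2/\delta^2)$ rounds. In the worst case, no deterministic protocol with messages in $\mathcal S$ improves this order.

To see this, let $\mathcal S$ be an orthonormal basis of $\mathbb R^{n^2}$, and let each agent hold the mean of $n$ distinct basis vectors. With $\delta=1/(2n)$, we have $D^2R^2/\delta^2\le4n$. If the two sets intersect, only their common elements have excess at most $\delta$. The protocol therefore decides disjointness using $O(\log n)$ bits per round. For $n\ge2$, the disjointness matrix of the $n$-subsets of an $n^2$-set is nonsingular (Gottlieb 1966). Deterministic communication is at least the logarithm of the rank (Mehlhorn and Schmidt 1982), here $\Omega(n\log n)$ bits. Thus $\Omega(n)$ rounds are necessary.

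## 5 Decentralized Learning from Streaming Data

Theorem 1(c) requires a step size suited to an unknown margin. On undirected networks, we can remove this requirement and also admit new data in every round.

Agent $i$ observes $z^i_t\in\mathbb X\times\mathbb Y$ at time $t\ge1$ and forms $\mu^i(t)=\frac1t\sum_{l\le t}\varphi(z^i_l)$. Assume there are $\mu^i\in\mathcal H$ and $\Gamma<\infty$ such that
$$\mathbb E\Big\|\sum_{l=t+1}^{t+n}\big(\varphi(z^i_l)-\mu^i\big)\Big\|^2\le\Gamma n\qquad\text{for all }t\ge0,\ n\ge1. \tag{6}$$
This holds for stationary trajectories whose features have absolutely summable autocovariances. Different agents may have different laws and may be arbitrarily dependent.

**Algorithm 2** (agent $i$, neighbors $\mathcal N^i$). For $t=1,2,\dots$, form
$$C^i(t)=\mu^i(t)+\sum_{j\in\mathcal N^i}\frac{\sum_{l<t}\big(Q^j(l)-Q^i(l)\big)}{\big(1+\sum_{l<t}\|Q^j(l)-Q^i(l)\|^2\big)^{1/2}}, \tag{7}$$
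and transmit $Q^i(t)\in\arg\min_{s\in\mathcal S}J(C^i(t),s)$.

With fixed data and constant denominators, (7) has the form (3). The denominators follow adaptive online learning (Orabona and Pál 2018), applied separately on each link.

A fusion center that sees all data would choose a minimizer $s^\star(t)$ of $J(\bar\mu(t),\cdot)$, where $\bar\mu(t)=\frac1m\sum_i\mu^i(t)$. Let $E_t$ be the corresponding excess loss.

**Theorem 3.** *Suppose the graph is undirected and connected, $\mathcal S$ is bounded, and (6) holds. Almost surely, Algorithm 2 satisfies the following assertions.*

*(a) $\sum_{t\le T}\sum_iE_t(Q^i(t))=O(\sqrt T)$, with a finite random constant.*

*(b) If $\bar\mu=\frac1m\sum_i\mu^i$ is regular, then*
$$\sum_{t=1}^\infty\sum_iE_t(Q^i(t))<\infty,\qquad\sum_{t=1}^\infty\sum_i\|Q^i(t)-s^\star(t)\|^2<\infty,$$
*and every $Q^i(t)$ converges to the minimizer of $J(\bar\mu,\cdot)$.*

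In (b), decentralization has a finite total cost over an infinite horizon, although each link carries only one model in each direction per round.

## 6 Concluding Remarks

With best-fit messages, average-preserving consensus solves a nonconvex pooled problem globally, in the sense of Theorem 1, exactly on the colliding networks.

The results have three limits. First, agents must share a model class and solve their local problems globally. This is a singular value decomposition for low rank and a scan for a codebook, but it can be computationally hard for dictionaries. Second, the results constrain messages and not memory, since a state may contain every center the agent has received. Third, Theorem 2 concerns update (3) and does not exclude other protocols on directed networks. We have not analyzed the frozen, agent-specific dictionaries of Hou et al. (2023).

## Appendix A: Proof of Theorem 1 and Corollary 1

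For symmetric $W$, (3) is a dual subgradient method, and our telescoping argument is the standard one (compare Xiao and Boyd 2006; Scaman et al. 2017). That a common nonconvex feasible set creates no duality gap for a linear objective is implicit in Lagrangean decomposition (Guignard and Kim 1987). The nonnegativity in the next lemma is the multiplier inequality for repeated nonlinearities (Willems and Brockett 1968; Mancera and Safonov 2005). We use it to bound the loss of the messages themselves, and we build the multiplier from meeting times.

**Lemma 1.** *Let $K$ have zero row and column sums, with $K_{ij}\le-1$ for $i\ne j$. Let $C^1,\dots,C^m$ have average $\bar C$, and let $Q^i$ minimize $J(C^i,\cdot)$. Then*
$$2\langle C,KQ\rangle\ge m\sum_jE(Q^j).$$

*Proof.* By (1) and the zero row and column sums,
$$2\langle C,KQ\rangle=\sum_{i\ne j}(-K_{ij})\big[J(C^i,Q^j)-J(C^i,Q^i)\big].$$
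Every bracket is nonnegative, so the right side is at least
$$\sum_{i,j}\big[J(C^i,Q^j)-J(C^i,Q^i)\big]\ge\sum_{i,j}\big[J(C^i,Q^j)-J(C^i,s^\star)\big].$$
The last sum equals $m\sum_jE(Q^j)$, because $J$ is affine in its first argument. ∎

**The Lyapunov function.** The matrix $M$ is symmetric. The scheduler may begin by moving the token at $j$, so
$$M_{ij}\ge1+\sum_lM_{il}w_{lj}\qquad(i\ne j).$$
Let $N=\operatorname{diag}(M\mathbf 1)-M$. Then
$$\langle C,NC\rangle=\tfrac12\sum_{i,j}M_{ij}\|C^i-C^j\|^2,\qquad 0\preceq N\preceq\tau m\Pi.$$
The matrix $NL$ has zero row and column sums. For $i\ne j$,
$$(NL)_{ij}=-M_{ij}+\sum_lM_{il}w_{lj}-N_{ii}w_{ij}\le-1.$$
For symmetric $W$, take $N=mL^+$ instead, where $L^+$ is the pseudoinverse. Then $NL=m\Pi$ has the same two properties.

Set $V(t)=\langle C(t),NC(t)\rangle/(\eta m)\ge0$. Since $C(t+1)=C(t)-\eta LQ(t)$, Lemma 1 gives
$$V(t+1)\le V(t)-\sum_iE(Q^i(t))+\frac\eta m\langle LQ(t),NLQ(t)\rangle.$$
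The last term is at most $\theta\|\Pi Q(t)\|^2$. For (4), this follows from $L=L\Pi$ and $\|L\|\le2$. For (5), the term equals $\eta\langle Q,LQ\rangle$. In both cases $V(0)\le amD^2$. Summing,
$$\sum_{t<T}\sum_iE(Q^i(t))\le V(0)+\theta\sum_{t<T}\|\Pi Q(t)\|^2. \tag{8}$$

**Parts (a)–(c).** We have
$$\|\Pi Q\|^2=\frac1{2m}\sum_{i,j}\|Q^i-Q^j\|^2=\min_{p\in\mathcal H}\sum_i\|Q^i-p\|^2. \tag{9}$$
For (a), bound this by $mR^2/2$ in (8). For (b), take $p=\bar C$ and use $E(s)=\|s-\bar C\|^2-\sigma^2$. For (c), take $p=s^\star$, apply the margin, and let $T\to\infty$.

**Part (d).** Let $Y(t)=(I-\eta L)^tC(0)$ be the uncompressed trajectory. Its entries are convex combinations of the initial states. Put $u=C-Y$ and $d=Q-Y$, so that $u(0)=0$, $\Pi u=u$ and $u(t+1)=u(t)-\eta Ld(t)$.

Let $\xi\in\mathcal S$ have mean $Y^i(t)$ and variance at most $v$. Since $Q^i$ is a nearest point,
$$\|u^i-d^i\|^2=\|C^i-Q^i\|^2\le\mathbb E\|C^i-\xi\|^2\le\|u^i\|^2+v.$$
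Hence $2\langle u,d\rangle\ge\|d\|^2-mv$. For the seminorm $\|u\|_*^2=\langle u,L^+u\rangle/\eta$, this gives
$$\|u(t+1)\|_*^2=\|u(t)\|_*^2-2\langle u,d\rangle+\eta\langle d,Ld\rangle\le\|u(t)\|_*^2+mv.$$
So $\|u(T_0)\|_*^2\le mvT_0$. The eigenvalues of $I-\eta L$ on $\mathbf 1^\perp$ lie in $[0,1-1/a]$, and therefore
$$\|Y(T_0)\|_*^2\le amD^2e^{-2T_0/a}\le mvT_0.$$
Thus $V(T_0)=\|C(T_0)\|_*^2\le4mvT_0$. Apply (8) from time $T_0$ and argue as in (b). ∎

**Proof of Corollary 1.** For (a), let $F$ be the optimal subspace and choose $\eta$ with $\theta<c$. The point $s^\star$ has positive distance from the other maximal subspaces. By Theorem 1(c), eventually $Q^i(t)\in F$, so $Q^i(t)$ is the orthogonal projection of $C^i(t)$ onto $F$. From then on $Q(t+1)=(I-\eta L)Q(t)$. A convergent finite-dimensional linear recursion converges geometrically.

For (b), completing the square shows that $J(\bar C,s(U))$ and $\|U-U_\varepsilon\|_\varepsilon^2$ differ by a constant. By (2) and (9),
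$$\|\Pi Q\|^2\le(1+\Lambda^2)\sum_i\|U^i-U_\varepsilon\|^2\le\frac{1+\Lambda^2}{\varepsilon}\sum_i\|U^i-U_\varepsilon\|_\varepsilon^2.$$
Insert this in (8). The convergence claim is Theorem 1(c). ∎

## Appendix B: Proof of Proposition 2 and Theorem 2

**Proof of Proposition 2.** A trap lets the scheduler avoid a meeting forever. Conversely, mark all coincident positions. Then repeatedly mark a pair if each of its tokens has a possible move to an already marked position. This takes polynomial time, and any pairs left unmarked form a trap.

Suppose none are left, and let $w_{\min}$ be the smallest positive weight. Whichever token is selected, the position moves to one marked earlier with probability at least $w_{\min}$. The tokens therefore meet within $m^2$ steps with probability at least $w_{\min}^{m^2}$, from any position and under any scheduler. Hence $\tau<\infty$.

If the two-way links connect all agents, pairs can be marked in order of their distance along those links. If there is no two-way link, every pair has a token that cannot step onto the other, so the set of all pairs is a trap. ∎

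To prove Theorem 2, we turn a trap into an antisymmetric matrix and that matrix into an orbit. The general idea of converting a failed multiplier test into a high-dimensional counterexample appears in Kharitenko and Scherer (2022).

**Step 1: an antisymmetric matrix.** Fix a trap, and in each of its pairs designate a token whose moves stay in the trap. This defines a finite Markov chain. Take a stationary distribution. Let $P_{ij}$ be the probability of $\{i,j\}$ if $j$ is its designated token, and zero otherwise. Then $P$ is nonnegative and nonzero, with zero diagonal.

By stationarity, every symmetric matrix $N$ satisfies
$$0=\sum_{i,j}P_{ij}\Big(N_{ij}-\sum_lN_{il}w_{lj}\Big)=\sum_{i,l}N_{il}(PL^\top)_{il}.$$
So $PL^\top$ is antisymmetric, and $LP^\top\mathbf 1=-PL^\top\mathbf 1=0$. By irreducibility, all column sums of $P$ are equal. Rescale them to equal $m$. Then $0\le P_{ij}\le m$ and $\Pi P=P-\mathbf 1\mathbf 1^\top$.

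Note that $L^+L=LL^+=\Pi$. With $d=-L^+P\mathbf 1/m$, define the antisymmetric matrix
$$A=-L^+(PL^\top)(L^+)^\top+d\mathbf 1^\top-\mathbf 1d^\top.$$
It satisfies
$$LA=-\Pi P\Pi-\Pi P\mathbf 1\mathbf 1^\top/m=\mathbf 1\mathbf 1^\top-P. \tag{10}$$

**Step 2: the orbit.** Let $\rho=\|A\|$. The matrix $\rho I+\mathrm iA$ is Hermitian and positive semidefinite. Choose $v_1,\dots,v_m\in\mathbb C^m$ with $v_i^*v_j=\rho\delta_{ij}+\mathrm iA_{ij}$. For an integer $n\ge1$ to be fixed later, and for $1\le l\le n$, set
$$p=2n+1,\qquad\omega_l=\frac{2\pi l}{p},\qquad\alpha_l^2=\frac1{2l\sin(\omega_l/2)},\qquad\beta=\frac{2\rho+m+1}{\min_iL_{ii}}.$$
Irreducibility ensures that $L_{ii}>0$.

Work in $(\mathbb C^m)^n\oplus\mathbb R^{mp}$ with the real part of the inner product. Let $e_{j,t}$, with $t$ taken modulo $p$, be the standard basis of the last summand. Define
$$Z^j(t)=\big(\alpha_le^{\mathrm i\omega_lt}v_j\big)_{l=1}^n\oplus\sqrt\beta\,e_{j,t},$$
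$$Q(t)=Z(t)-Z(t+1),\qquad C(t)=\eta LZ(t).$$
These sequences are $p$-periodic, satisfy (3), and have $\bar C=0$. Let $\mathcal S$ consist of $0$ and all $Q^j(t)$. The vectors $Q^j(t)$ have a common norm $r>0$, with
$$r^2=2\beta+\rho\sum_{l=1}^n\frac{2\sin(\omega_l/2)}l\le2\beta+\pi\rho. \tag{11}$$
In particular $r\ge\operatorname{diam}(\mathcal S)/2$.

**Step 3: the messages are nearest points.** With $\vartheta_t=(2t+1)\pi/p$, define the $p$-periodic functions
$$f(t)=\sum_{l=1}^n\frac{\cos l\vartheta_t}l,\qquad g(t)=\rho\sum_{l=1}^n\frac{\sin l\vartheta_t}l+\beta\big(1_{t\equiv0}-1_{t\equiv-1}\big).$$
The identity $1-e^{\mathrm i\omega}=-2\mathrm i\sin(\omega/2)e^{\mathrm i\omega/2}$ gives
$$\langle Z^i(t_0),Q^j(t_0+t)\rangle=\delta_{ij}g(t)+A_{ij}f(t).$$
By (10),
$$\eta^{-1}\langle C^i(t_0),Q^j(t_0+t)\rangle=L_{ij}g(t)+(1-P_{ij})f(t). \tag{12}$$

We use two classical inequalities, valid for all $n$ and $\vartheta$ (Gronwall 1912; Young 1913):
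$$\Big|\sum_{l=1}^n\frac{\sin l\vartheta}l\Big|<2,\qquad\sum_{l=1}^n\frac{\cos l\vartheta}l\ge-1.$$
Let $H_n=\sum_{l\le n}1/l$. From $\cos u\ge1-u^2/2$ we get $f(0)\ge H_n-1\ge0$, and so $-1\le f(t)\le f(0)+1$. Also $g(0)\ge\beta$, $g(-1)=-g(0)$ and $f(-1)=f(0)$.

At $(j,t)=(i,0)$, expression (12) equals $L_{ii}g(0)+f(0)$. We check that this is its maximum.

- If $t\equiv0$ or $t\equiv-1$, use $|L_{ij}|\le L_{ii}$ and $P_{ij}\ge0$. Apart from $(i,0)$, equality requires that $t\equiv-1$ and that $j$ is the only other agent heard by $i$.
- For every other $t$, use $1-m\le1-P_{ij}\le1$. Then (12) is at most $2\rho+f(0)+m$, which is less than $L_{ii}\beta+f(0)$.

The nonzero codewords have equal norms, so $Q^i(t_0)$ is nearest to $C^i(t_0)$ among them. Now choose $n$ with $2\eta(H_n-1)>2\beta+\pi\rho$. This is possible because $\beta$ and $\rho$ do not depend on $n$. By (11) and (12), $2\langle C^i(t_0),Q^i(t_0)\rangle>r^2$, so $Q^i(t_0)$ is also strictly closer than $0$. The orbit is therefore a run.

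The $mp$ states $C^i(t)$ have distinct components in $\mathbb R^{mp}$, so one nearest-point map generates the run. If every agent hears at least two others, all the finitely many comparisons are strict. A small perturbation of the initial states is then carried along unchanged by (3) and never alters a message. ∎

## Appendix C: Proof of Theorem 3

**Step 1: slowly varying data.** Set $\tilde\mu(t)=\mu(j^3)$ for $j^3\le t<(j+1)^3$, and $r(t)=\mu(t)-\tilde\mu(t)$. For $t_0=j^3\le t\le(j+1)^3$,
$$\mu^i(t)-\mu^i(t_0)=\frac1t\sum_{l=t_0+1}^t\big(\varphi(z^i_l)-\mu^i\big)-\frac{t-t_0}t\big(\mu^i(t_0)-\mu^i\big).$$
By (6), this has mean square $O(j^{-4})$. The series $\sum_jj^2j^{-4}$ and $\sum_jj^{3/4}j^{-2}$ converge. Hence, almost surely,
$$\sum_t\|r(t)\|^2<\infty,\qquad\sum_tt^{1/4}\|\tilde\mu(t+1)-\tilde\mu(t)\|<\infty. \tag{13}$$
In particular $\mu^i(t)$ converges, and by (6) its limit is almost surely $\mu^i$. Fix such a sample path.

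**Step 2: a potential on the links.** Orient the edges, and let $B$ be the incidence matrix, with $(BQ)_e=Q^i-Q^j$ for $e=(i,j)$. Put
$$g(t)=BQ(t),\quad G_e(t)=\sum_{l<t}g_e(l),\quad b_e(t)=\Big(1+\sum_{l<t}\|g_e(l)\|^2\Big)^{1/2},\quad f_e=\frac{G_e}{b_e}.$$
Then $C(t)=\mu(t)-B^\top f(t)$, whose average is $\bar\mu(t)$. Let $\tilde f(t)=(B^\top)^+\tilde\mu(t)$, so that $B^\top\tilde f=\Pi\tilde\mu$. Lemma 1 with $K=m\Pi$ gives
$$\mathcal E(t):=\sum_iE_t(Q^i(t))\le2\langle r,\Pi Q\rangle-2\langle f-\tilde f,g\rangle. \tag{14}$$

Define
$$\Phi(t)=\sum_eb_e\|f_e-\tilde f_e\|^2=\sum_e\Big(\frac{\|G_e\|^2}{b_e}-2\langle G_e,\tilde f_e\rangle+b_e\|\tilde f_e\|^2\Big).$$
We pass from $t$ to $t+1$ by updating $G$, then $b$, then $\tilde f$. The first update adds $2\langle f-\tilde f,g\rangle+\sum_e\|g_e\|^2/b_e$. The second adds at most $\sum_e\|\tilde f_e\|^2\|g_e\|^2/(2b_e)$. By (14), the resulting value $\Phi'\ge0$ satisfies
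$$\Phi'\le\Phi(t)-\mathcal E(t)+\nu_t,\qquad\nu_t=2\|r\|\,\|\Pi Q\|+\kappa\sum_e\frac{\|g_e\|^2}{b_e},$$
where $\kappa=1+\frac12\sup_t\|\tilde f(t)\|^2<\infty$.

Let $R=\operatorname{diam}(\mathcal S)$ and $\delta_t=(1+R^2t)^{1/4}\|\tilde f(t+1)-\tilde f(t)\|$. This sequence is summable by (13). The third update gives $\sqrt{\Phi(t+1)}\le\sqrt{\Phi'}+\delta_t$, and hence
$$1+\Phi(t+1)\le(1+\delta_t)^2(1+\Phi').$$
The weights $\zeta_t=\prod_{l<t}(1+\delta_l)^{-2}$ are at most one and bounded away from zero. Telescoping $\zeta_t(1+\Phi(t))$ yields
$$\sum_{t\le T}\zeta_t\big(\mathcal E(t)-\nu_t\big)\le1+\Phi(1). \tag{15}$$

**Step 3: part (a).** Since $b_e(t+1)\le(1+R)b_e(t)$,
$$\frac{\|g_e(t)\|^2}{b_e(t)}\le(2+R)\big(b_e(t+1)-b_e(t)\big).$$
These terms sum to $O(\sqrt T)$. So do the terms $\|r\|\,\|\Pi Q\|$, by (13) and the Cauchy–Schwarz inequality. Now (15) proves (a).

**Step 4: part (b).** For all large $t$, the point $\bar\mu(t)$ has a fixed margin $c$. By (9),
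$$\mathcal E\ge c\sum_i\|Q^i-s^\star(t)\|^2\ge c\|\Pi Q\|^2\ge\frac cm\|g\|^2. \tag{16}$$
Thus $2\|r\|\,\|\Pi Q\|\le\mathcal E/4+4\|r\|^2/c$. The edges with $b_e\ge4\kappa m/c$ contribute at most a further $\mathcal E/4$ to $\nu_t$. For each edge, the sum of $\|g_e(t)\|^2$ over the times with $b_e(t)<4\kappa m/c$ is at most $(4\kappa m/c)^2+R^2$.

Therefore $\nu_t$ is at most $\mathcal E(t)/2$ plus a summable sequence. Inequalities (15) and (16) give both summability claims.

Finally, let $s^\star_\infty$ minimize $J(\bar\mu,\cdot)$. Adding the margin inequalities at $\bar\mu(t)$ and $\bar\mu$ gives $c\|s^\star(t)-s^\star_\infty\|\le\|\bar\mu(t)-\bar\mu\|\to0$. ∎

## Appendix D: Proof of Proposition 1

(a) The finitely many positive gaps persist under small perturbations.

(b) On the optimal subspace, $E(s)=\|s-s^\star\|^2$. On the others, $E(s)\ge\Delta$ for some $\Delta>0$, and
$$\|s-s^\star\|^2\le2E(s)+4\sigma^2\le(2+4\sigma^2/\Delta)E(s).$$
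Distances to the subspaces are continuous in $\bar C$, so the margin is locally uniform. Equidistance from two distinct subspaces is a nontrivial quadratic equation.

(c) Since $\bar C_{XX}\succeq0$, the quadratic part of $J(C,s(U))$ is at least $\frac\varepsilon2\|U\|^2$ for $C$ near $\bar C$. Together with (2), this gives a uniform margin on the optimal convex piece. The other pieces are bounded and keep a positive gap.

(d) If $\sigma_{r+1}=0$, the margin is $1$. Otherwise, by the Eckart–Young theorem, $s^\star$ is also a nearest point to $s^\star+(\sigma_r/\sigma_{r+1})(\bar C-s^\star)$. Hence
$$2\langle s-s^\star,\bar C-s^\star\rangle\le(\sigma_{r+1}/\sigma_r)\|s-s^\star\|^2,$$
which is the claimed margin. Singular values are continuous.

(e) In a small convex chart around $s^\star$, the Hessian of $J(C,\cdot)$ is uniformly positive for all $C$ near $\bar C$. By compactness, the minimizer stays in that chart, and the excess loss outside it stays bounded away from zero. ∎

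## References

Carli, R.; Fagnani, F.; Frasca, P.; Taylor, T.; and Zampieri, S. 2007. Average consensus on networks with transmission noise or quantization. In *European Control Conference*.

Ceragioli, F.; De Persis, C.; and Frasca, P. 2011. Discontinuities and hysteresis in quantized average consensus. *Automatica*, 47(9).

Chang, J.; Wang, Y.; Lian, H.; and Zhou, W.-X. 2026. Harnessing collaborative networks for nonparametric quantile learning. arXiv:2611.13754.

Coppersmith, D.; Tetali, P.; and Winkler, P. 1993. Collisions among random walks on a graph. *SIAM Journal on Discrete Mathematics*, 6(3).

El Chamie, M.; Liu, J.; and Başar, T. 2016. Design and analysis of distributed averaging with quantized communication. *IEEE Transactions on Automatic Control*, 61(12).

Frasca, P.; Carli, R.; Fagnani, F.; and Zampieri, S. 2009. Average consensus on networks with quantized communication. *International Journal of Robust and Nonlinear Control*, 19(16).

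Gottlieb, D. H. 1966. A certain class of incidence matrices. *Proceedings of the American Mathematical Society*, 17.

Gronwall, T. H. 1912. Über die Gibbssche Erscheinung und die trigonometrischen Summen. *Mathematische Annalen*, 72.

Grünewälder, S.; Lever, G.; Baldassarre, L.; Patterson, S.; Gretton, A.; and Pontil, M. 2012. Conditional mean embeddings as regressors. In *ICML*.

Guignard, M.; and Kim, S. 1987. Lagrangean decomposition: A model yielding stronger Lagrangean bounds. *Mathematical Programming*, 39.

Hou, B.; Sanjari, S.; Dahlin, N.; and Bose, S. 2023. Compressed decentralized learning of conditional mean embedding operators in reproducing kernel Hilbert spaces. In *AAAI*, 37(7).

Hou, B.; Sanjari, S.; Dahlin, N.; Koppel, A.; and Bose, S. 2024. Compressed online learning of conditional mean embedding. arXiv:2405.07432.

Kharitenko, A.; and Scherer, C. W. 2022. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv preprint.

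Klus, S.; Schuster, I.; and Muandet, K. 2020. Eigendecompositions of transfer operators in reproducing kernel Hilbert spaces. *Journal of Nonlinear Science*, 30(1).

Koloskova, A.; Stich, S. U.; and Jaggi, M. 2019. Decentralized stochastic optimization and gossip algorithms with compressed communication. In *ICML*.

Koppel, A.; Paternain, S.; Richard, C.; and Ribeiro, A. 2018. Decentralized online learning with kernels. *IEEE Transactions on Signal Processing*, 66(12).

Mancera, R.; and Safonov, M. G. 2005. All stability multipliers for repeated MIMO nonlinearities. *Systems & Control Letters*, 54(4).

Mehlhorn, K.; and Schmidt, E. M. 1982. Las Vegas is better than determinism in VLSI and distributed computing. In *STOC*.

Orabona, F.; and Pál, D. 2018. Scale-free online learning. *Theoretical Computer Science*, 716.

Richards, D.; Rebeschini, P.; and Rosasco, L. 2020. Decentralised learning with random features and distributed gradient descent. In *ICML*.

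Scaman, K.; Bach, F.; Bubeck, S.; Lee, Y. T.; and Massoulié, L. 2017. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *ICML*.

Sidorenko, G.; and Thunberg, J. 2026. Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341.

Song, L.; Huang, J.; Smola, A.; and Fukumizu, K. 2009. Hilbert space embeddings of conditional distributions with applications to dynamical systems. In *ICML*.

Willems, J. C.; and Brockett, R. W. 1968. Some new rearrangement inequalities having application in stability analysis. *IEEE Transactions on Automatic Control*, 13(5).

Xiao, L.; and Boyd, S. 2006. Optimal scaling of a gradient method for distributed resource allocation. *Journal of Optimization Theory and Applications*, 129(3).

Young, W. H. 1913. On a certain series of Fourier. *Proceedings of the London Mathematical Society*, s2-11.
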